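# How Many Patches Remove Critical Slowing Down in Arrays of Double-Well Particles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ coupled overdamped particles in quartic double-well potentials at the critical point. We ask how finely the state space must be partitioned if the diffusion reflected inside each patch is to relax in a time independent of $L$. For global coupling, large $L$ and $3\le N\le e^L$, the slowest patch of the best partition into at most $N$ patches has a relaxation time of order $1+L^{1/2}N^{-3/2}$. Hence of order $L^{1/3}$ patches are necessary and sufficient. For nearest-neighbor coupling on periodic lattices of even side in dimension $d\ge3$, the number of patches must grow exponentially in $L$, whatever their shape. Exponentially many also suffice. Fixing the signs of all coordinates gives a bounded relaxation time on every attractively coupled network with $aD<3\sigma^2$, where $a$ is the control parameter, $D$ bounds the total coupling of a particle, and $\sigma$ is the noise strength. This range contains all critical points of the lattices with $d\ge3$. The constant $3$ is optimal if external fields are admitted. The results concern relaxation inside the patches, not the statistical error of their weights.

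## I. Introduction

A time average is a reliable estimate of a stationary expectation only if the simulation runs much longer than the relaxation time. Long relaxation times can be caused by barriers between a few metastable states. At a continuous phase transition they have a different origin: collective variables fluctuate over a wide range, which the dynamics explores diffusively. The relaxation time then diverges with the system size. This is critical slowing down.

Kürsten and Behn [1] introduced patchwork sampling for stochastic differential equations. The state space is cut into disjoint patches, a confined simulation is run on each, and the results are combined with weights estimated from attempted crossings. For $L$ globally coupled double-well particles they used of order $L$ patches, built from the signs of the coordinates. They reported that their simulations did not slow down at the critical point. This raises the questions of how few patches would do, and whether the effect survives when the coupling has short range.

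We briefly recall related work.

Confinement to windows goes back to umbrella sampling [2]. Its benefits at low temperature and for tail probabilities are analyzed in [3]. Decomposition theorems bound the spectral gap of a Markov chain in terms of its restrictions to given subsets [4]. Conversely, a mixture of $N$ rapidly relaxing distributions has at most $N$ slow modes [5]. This is a form of Neumann bracketing, and we use it in Sec. III.

Without confinement, the globally coupled model [6] has critical fluctuations on the time scale $L^{1/2}$ [7]. With nearest-neighbor coupling the stationary measure is the lattice $\varphi^4$ model. Its relaxation time is bounded uniformly in the volume when the susceptibility is bounded [8], a condition that fails at the critical point.

Systems conditioned on coarse variables also occur in the theory of renormalization transformations [9]. Haller and Kennedy [10] showed for two transformations of planar Ising models that all conditioned systems are in a high-temperature phase near the critical point. Dobrushin's criterion gives a similar conclusion for sufficiently fine discretizations of vector spins [11]. Keeping only the signs is more delicate. For instance, the sign field of the massless harmonic crystal is not Gibbsian [9, Sec. 4.4.1].

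Here we prove lower bounds valid for all partitions and construct partitions that match them. At the critical point, a sufficiently large fixed bound on the relaxation times can be met with $\Theta(L^{1/3})$ patches for global coupling and with $e^{\Theta(L)}$ patches on lattices with $d\ge3$, and not with fewer. The lattice construction shows that the critical $\varphi^4$ model in $d\ge3$, conditioned on an arbitrary sign configuration, has a uniform spectral gap and exponentially decaying correlations. This holds for every strength of the nonlinearity. To our knowledge these results are new.

Section II defines the model and the relaxation time. Section III treats global coupling, and Sec. IV proves the lower bound on lattices. In Sec. V we analyze the sign patches, apply the result at the critical points, and give two examples in which these patches fail. The appendix supplies one estimate for the critical torus.

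## II. Relaxation Time

We consider the Langevin equations

$$\dot x_i=ax_i-x_i^3+h_i-\sum_jJ_{ij}(x_i-x_j)+\xi_i,\qquad i=1,\dots,L,\tag{1}$$

with Gaussian white noise, $\langle\xi_i(t)\xi_j(t')\rangle=\sigma^2\delta_{ij}\delta(t-t')$. The couplings satisfy

$$J_{ij}=J_{ji}\ge0,\qquad J_{ii}=0,\qquad D_i:=\sum_jJ_{ij}\le D.\tag{2}$$

The fields $h_i$ vanish except in Sec. V. The center of mass is $R=L^{-1}\sum_ix_i$.

With $T=\sigma^2/2$, we measure $x$ in units of $T^{1/4}$, the fields in units of $T^{3/4}$, and $a$, $J$, $D$ and inverse times in units of $T^{1/2}$. Then $\sigma^2=2$, and the stationary measure is $\Pi(d\mathbf x)\propto e^{-H(\mathbf x)}d\mathbf x$ with

$$H=\sum_i\Big(\frac{x_i^4}4-\frac{ax_i^2}2-h_ix_i\Big)+\frac12\,\mathbf x\cdot K\mathbf x,\qquad \mathbf x\cdot K\mathbf x=\sum_{i<j}J_{ij}(x_i-x_j)^2.\tag{3}$$

A patch is a measurable set $A$ with $\Pi(A)>0$. We write $\langle\cdot\rangle_A$ and $\operatorname{Var}_A$ for expectation and variance under $\Pi$ conditioned on $A$. The relaxation time $\tau(A)\in[0,\infty]$ is the smallest constant such that

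$$\operatorname{Var}_Af\le\tau(A)\,\langle|\nabla f|^2\rangle_A\tag{4}$$

for all smooth $f$ with bounded gradient. All patches that we construct are convex. For these, $\tau(A)$ is the inverse spectral gap of (1) with reflection at the boundary, which is the continuous-time counterpart of the strict truncation in [1]. The best value attainable with $N$ patches is

$$\tau_N=\inf\ \max_j\tau(X_j),\tag{5}$$

where the infimum runs over all partitions $(X_j)$ of $\mathbb R^L$ into at most $N$ patches.

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on fixed parameters such as $a$, $D$ and $d$, but not on $L$ or $N$. We write $F\asymp G$ if $cG\le F\le CG$.

We will use twice that for every real $b$ there is a splitting

$$\frac{x^4}4+\frac{bx^2}2=\psi_c(x)+\delta\psi(x),\qquad\psi_c''\ge1,\qquad\psi_c''\asymp1+x^2,\tag{6}$$

with $\delta\psi$ smooth and compactly supported. One may take $\delta\psi=-\frac12(|b|+1)x^2\zeta(x/M)$, where $\zeta$ is a smooth cutoff equal to one on $[-1,1]$ and $M$ is large.

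## III. Global Coupling

A heuristic picture explains the exponents. At the critical point, $R$ diffuses with diffusion constant $1/L$ in a potential of order $LR^4$. A slab of width $\Delta$ in the variable $R$ relaxes in a time $L\Delta^2$. The region $R>r_0$ needs no subdivision, because the drift presses $R$ against the wall and confines it to a layer of width $1/(Lr_0^3)$. Equating this width with $\Delta=r_0/N$ gives $r_0^4=N/L$ and a time $L^{1/2}N^{-3/2}$. We now show that this value is attained and that no other shape of patches improves its order.

Let $J_{ij}=D/L$ for $i\ne j$. (Reference [1] normalizes by $L-1$.) With $b=D-a$ and $\psi(x)=x^4/4+bx^2/2$ we have

$$\Pi(d\mathbf x)\propto e^{DLR^2/2}\prod_ie^{-\psi(x_i)}dx_i.\tag{7}$$

Let $z(u)=\int e^{-\psi(x)+ux}dx$. Denote by $m(u)$ and $w(u)=m'(u)$ the mean and variance of the density $e^{-\psi(x)+ux}/z(u)$. The parameters are critical if $Dw(0)=1$ [6,7].

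*For critical parameters, all sufficiently large $L$, and $3\le N\le e^L$,*

$$\tau_N\asymp1+\frac{L^{1/2}}{N^{3/2}}.\tag{8}$$

Both halves of the proof use the density $p(r)$ of $R$, which we estimate first. Define the even function

$$\Phi(r)=\sup_u\Big[ur-\ln\frac{z(u)}{z(0)}\Big]-\frac{Dr^2}2.$$

The function $z$ is even and entire of order $4/3$. By the Lee–Yang theorem for quartic potentials [12], its zeros $\pm iy_k$ are purely imaginary. Hadamard factorization gives $m(u)=\sum_k2u/(y_k^2+u^2)$. Using $Dw(0)=1$ we obtain

$$\Phi'(m(u))=u-Dm(u)=D\sum_k\frac{2u^3}{y_k^2(y_k^2+u^2)}.$$

This is of order $u^3$ for $0<u\le1$ and of order $u$ for $u\ge1$. In the first range $m(u)\asymp u$. For $u\to\infty$, Laplace's method gives $m(u)\sim u^{1/3}$ and $w(u)\sim1/[3m(u)^2]$. Consequently

$$\Phi'(r)\asymp r^3\quad(r>0),\qquad w(u)\asymp\frac1{1+m(u)^2}\quad(u\in\mathbb R).\tag{9}$$

Exponential tilting of the product measure in (7) shows that, at $r=m(u)$,

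$$p(r)\propto e^{-L\Phi(r)}\,w(u)^{-1/2}g_{L,u}(0).$$

Here $g_{L,u}$ is the density of the standardized sum of $L$ independent variables with the tilted density. For potentials of the form (6), the local Cramér theorem [13, Sec. 3] states that $g_{L,u}(0)\to(2\pi)^{-1/2}$ uniformly in $u$. Thus for large $L$, uniformly in $r$,

$$p(r)\asymp Z_L^{-1}(1+r^2)^{1/2}e^{-L\Phi(r)}\tag{10}$$

with a normalization $Z_L$.

For $3\le N\le L$ put $r_0=(N/L)^{1/4}\le1$. Let $I\subset[-r_0,r_0]$ be an interval of length at most $6r_0/N$. By (9), $L\Phi$ varies on $I$ by at most $CLr_0^4/N=C$. Hence

$$\sup_Ip\le C\inf_Ip.\tag{11}$$

### A. Lower Bound

Take any partition into at most $N$ patches and let $\tau$ be its largest relaxation time.

Suppose first that $N\le L$. Divide $[0,r_0]$ into $N+1$ intervals of length $\Delta=r_0/(N+1)$. Place in each of them a rescaled copy $g_k$ of one fixed smooth bump function. The supports are disjoint and $|\nabla R|^2=1/L$. Therefore (11) gives, for every linear combination $f=\sum_kc_kg_k(R)$,

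$$\langle|\nabla f|^2\rangle\le\frac C{L\Delta^2}\langle f^2\rangle.$$

There are $N+1$ coefficients, so we can choose $f\neq0$ with mean zero on every patch. For this choice,

$$\langle f^2\rangle=\sum_j\Pi(X_j)\operatorname{Var}_{X_j}f\le\tau\langle|\nabla f|^2\rangle.$$

It follows that

$$\tau\ge cL\Delta^2\ge cL^{1/2}N^{-3/2}.\tag{12}$$

The test function depends only on $R$. Thus (12) remains true if fast relaxation is required only for permutation-invariant observables.

It remains to show $\tau\ge c$ for $N\le e^L$. We have $H\ge-CL$ everywhere and $H\le CL$ on the unit cube, so the density of $\Pi$ is at most $e^{CL}$. Some patch has weight at least $1/N$, and its conditional density is at most $Ne^{CL}$. Apply (4) to each coordinate and use Markov's inequality. At least half of the conditional measure then lies in a ball of radius $\sqrt{2L\tau}$, whose volume is at most $(4\pi e\tau)^{L/2}$. Hence

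$$\tfrac12\le Ne^{CL}(4\pi e\tau)^{L/2},$$

which gives $\tau\ge c$. Together with (12), this proves the lower bound in (8).

### B. Optimal Patches

Since $\tau_N$ is nonincreasing in $N$, it suffices to treat $3\le N\le L^{1/3}$. We divide $[-r_0,r_0]$ into $N-2$ equal intervals and add the two remaining half-lines. Each of these $N$ intervals $I$ defines a patch $A=\{R\in I\}$.

Following the two-scale method [14], we separate $R$ from the other variables. Conditioned on $R=r$, the measure (7) is the product measure restricted to a hyperplane. Caputo's theorem [15], restated in [13, Theorem 1.1], says that under (6)

$$\operatorname{Var}(f\mid r)\le C\langle|\nabla f|^2\mid r\rangle\tag{13}$$

uniformly in $L$ and $r$. By symmetry $\langle x_i\mid r\rangle=r$. Applying (13) to $x_i$ and then to $(x_i-r)^2$ gives $\langle x_i^4\mid r\rangle\le C(1+r^4)$.

Let $\bar f(r)=\langle f\mid r\rangle$. Differentiation under a common shift of all coordinates yields

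$$\bar f'(r)=\Big\langle\sum_i\partial_if\ \Big|\ r\Big\rangle-\operatorname{Cov}\Big(f,\sum_ix_i^3\ \Big|\ r\Big).$$

We use the Cauchy–Schwarz inequality and apply (13) to both arguments of the covariance. The result is

$$\bar f'(r)^2\le CL(1+r^4)\,\langle|\nabla f|^2\mid r\rangle.\tag{14}$$

We claim that on each of the $N$ intervals

$$\inf_{f_0\in\mathbb R}\int_I(\bar f-f_0)^2p\,dr\le C\frac{r_0^2}{N^2}\int_I\frac{(\bar f')^2}{1+r^4}\,p\,dr.\tag{15}$$

On the bounded intervals this follows from (11) and the Poincaré inequality for the uniform measure.

On $(r_0,\infty)$ put $g=\bar f-\bar f(r_0)$, which grows at most polynomially by (14). Integration by parts gives $\int g^2L\Phi'e^{-L\Phi}=2\int gg'e^{-L\Phi}$. The Cauchy–Schwarz inequality and (9) then imply

$$\int_{r_0}^\infty g^2r^3e^{-L\Phi}dr\le\frac C{L^2}\int_{r_0}^\infty(g')^2r^{-3}e^{-L\Phi}dr.$$

Since $r_0\le1$, we have for $r\ge r_0$

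$$(1+r^2)^{1/2}\le\frac{2r^3}{r_0^3},\qquad\frac1{r^3}\le\frac2{r_0^3}\,\frac{(1+r^2)^{1/2}}{1+r^4}.$$

With (10) and $L^{-2}r_0^{-6}=r_0^2/N^2$, this proves (15). The other half-line follows by symmetry.

Finally, $\operatorname{Var}_Af=\langle\operatorname{Var}(f\mid R)\rangle_A+\operatorname{Var}_A\bar f(R)$. Equations (13)–(15) give $\tau(A)\le C(1+Lr_0^2/N^2)$, which completes the proof of (8).

## IV. Nearest-Neighbor Coupling

On a critical lattice the slow variables are the long-wavelength modes. In a patch that relaxes quickly, these modes have small variance. Their large fluctuations must then come from differences between the mean profiles of the patches. However, a patch whose mean profile varies appreciably in space has exponentially small weight, so many patches are needed. The following argument makes this quantitative.

The particles occupy the torus $(\mathbb Z/n\mathbb Z)^d$, with $d\ge3$, even $n\ge4$ and $L=n^d$. We set $J_{ij}=\beta:=D/(2d)$ for neighbors and $J_{ij}=0$ otherwise. Then $\Pi$ is the $\varphi^4$ model with single-site potential $x^4/4+(D-a)x^2/2$ and inverse temperature $\beta$. We call $(a,D)$ critical if $\beta$ is the critical inverse temperature on $\mathbb Z^d$ for this single-site potential. The definitions of this point through the magnetization and through the susceptibility agree [16].

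*Let $(a,D)$ be critical. Put $\gamma=6$ for $d=3$, fix any $\gamma>2$ for $d=4$, and put $\gamma=d/2$ for $d\ge5$. There is $c>0$ such that for every $t\ge1$ and every even $n\ge n_0(t)$, each partition into $N$ patches satisfies*

$$\sum_j\Pi(X_j)\,\tau(X_j)\le t\quad\Longrightarrow\quad N\ge\exp\big(cL\,t^{-\gamma}\big).\tag{16}$$

The hypothesis bounds only the average relaxation time, so it holds in particular if every patch has $\tau(X_j)\le t$.

The proof uses three known facts. The first is Gaussian domination [17]: for every $\mathbf y\in\mathbb R^L$,

$$\langle e^{\mathbf y\cdot K\mathbf x}\rangle\le e^{\mathbf y\cdot K\mathbf y/2}.\tag{17}$$

Let $\hat x(k)$ be the unitary Fourier transform, with momenta $k\in(-\pi,\pi]^d$. The eigenvalues of $K$ are $D\epsilon(k)$, where $\epsilon(k)=1-d^{-1}\sum_\mu\cos k_\mu\asymp|k|^2$. Expanding (17) to second order gives the infrared bound

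$$S(k):=\langle|\hat x(k)|^2\rangle\le\frac1{D\epsilon(k)},\qquad k\ne0.\tag{18}$$

Second, the critical two-point function $G(i)$ on $\mathbb Z^d$, defined as the limit with free boundary conditions, satisfies

$$G(i)\ge c(1+|i|)^{-\alpha}.\tag{19}$$

For $d=3$ one may take $\alpha=2$, see [18] and [19, Eq. (1.7)]. By [19, Theorem 1.4] one may take any $\alpha\in(2,4)$ for $d=4$, and $\alpha=d-2$ for $d\ge5$.

Third, the spontaneous magnetization vanishes at the critical point for $d\ge3$ [20, Theorem 1.3]. As shown in the appendix, this implies

$$\langle R^2\rangle\to0\qquad(n\to\infty).\tag{20}$$

We now prove (16). Write $p_j=\Pi(X_j)$ and $\mathbf m_j=\langle\mathbf x\rangle_{X_j}$. Jensen's inequality on $X_j$ and (17) give

$$p_je^{\mathbf m_j\cdot K\mathbf m_j}\le\langle e^{\mathbf m_j\cdot K\mathbf x}\rangle\le e^{\mathbf m_j\cdot K\mathbf m_j/2}.$$

Thus $\mathbf m_j\cdot K\mathbf m_j\le-2\ln p_j$. With $M(k)=\sum_jp_j|\hat m_j(k)|^2$, averaging over $j$ yields

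$$\sum_kD\epsilon(k)M(k)\le-2\sum_jp_j\ln p_j\le2\ln N.\tag{21}$$

Next apply (4) to the real and imaginary parts of $\hat x(k)$. Their squared gradients add up to one, so the hypothesis of (16) implies

$$S(k)\le M(k)+t.\tag{22}$$

Let $B$ be the average of the $x_i$ over a cube $\Lambda$ of side $\ell\le n$. By translation invariance,

$$\langle B^2\rangle=\frac1L\sum_kF(k)S(k),\qquad F(k)=\Big|\ell^{-d}\sum_{j\in\Lambda}e^{ik\cdot j}\Big|^2.$$

Here $0\le F\le1$ and $L^{-1}\sum_kF(k)=\ell^{-d}$. The term $k=0$ equals $\langle R^2\rangle$. For a cutoff $\kappa>0$, we use (18) on $0<|k|\le\kappa$, and (21) and (22) on $|k|>\kappa$. This gives

$$\langle B^2\rangle\le\langle R^2\rangle+C_1\kappa^{d-2}+t\ell^{-d}+\frac{C_2}{\kappa^2}\frac{\ln N}L.\tag{23}$$

By Griffiths' inequality, correlations on the torus dominate those in any fixed box with free boundary conditions once $n$ is large. Hence (19) provides $c_0>0$, independent of $\ell$, such that $\langle B^2\rangle\ge4c_0\ell^{-\alpha}$ for all $n\ge n_1(\ell)$. Choose

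$$\ell=\big\lceil(t/c_0)^{1/(d-\alpha)}\big\rceil,\qquad C_1\kappa^{d-2}=c_0\ell^{-\alpha}.$$

In view of (20), each of the first three terms on the right of (23) is at most $c_0\ell^{-\alpha}$ for $n\ge n_0(t)$. The fourth term is therefore at least $c_0\ell^{-\alpha}$, and

$$\frac{\ln N}L\ge c\,\ell^{-\alpha d/(d-2)}\ge c\,t^{-\alpha d/[(d-2)(d-\alpha)]}.$$

Inserting the values of $\alpha$ proves (16).

The lower bounds in (8) and (16) use only that $\Pi$ is a mixture of the conditioned measures. They therefore also hold for overlapping windows with $\Pi=\sum_jp_j\Pi_j$, if the relaxation time of $\Pi_j$ is defined by (4).

## V. Sign Patches

Once the sign of a coordinate is fixed, the particle cannot respond to its neighbors by changing wells. If the remaining response is weak enough, perturbations die out as they spread. The difficulty is that the response must be controlled in every local field. A strong opposing field creates a second minimum at the wall $x=0$, and the confined particle becomes bistable again. We first bound its response and then pass to the whole system.

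For $\mathbf s\in\{-1,1\}^L$ let $O_{\mathbf s}=\{\mathbf x:s_ix_i>0\text{ for all }i\}$. Up to a null set, these $2^L$ orthants partition the state space.

*Suppose $aD<6$, that is, $aD<3\sigma^2$ in the original units. There are $C<\infty$ and $\theta<1$, depending only on $a$ and $D$, such that*

$$\tau(O_{\mathbf s})\le C,\qquad|\operatorname{Cov}_{O_{\mathbf s}}(x_i,x_j)|\le C\theta^{\operatorname{dist}(i,j)}\tag{24}$$

*for all $L$, all couplings satisfying (2), all fields $h_i$ and all $\mathbf s$. The distance is taken in the graph of nonzero couplings.*

Consider first one particle on the half-line $x>0$, with probability density $\rho\propto e^{-V}$, where $V(x)=x^4/4+bx^2/2-ux$. Denote its variance by $v(b,u)$. We show that for all real $b$ and $u$

$$v(b,u)\le v_*(b),\qquad\text{where }v_*(b)>0\text{ solves }6v_*^2+bv_*=1.\tag{25}$$

Let $m$ be the mean of $\rho$, and let $\mu_3$ and $\mu_4$ be its third and fourth central moments. Integration by parts gives $\langle V'\rangle=\rho(0)$ and $\langle(x-m)V'\rangle=1-m\rho(0)$. Explicitly,

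$$\rho(0)=V'(m)+3mv+\mu_3,\tag{26}$$

$$1-bv=\mu_4+3m\mu_3+3m^2v+m\rho(0).\tag{27}$$

The first three terms on the right of (27) add up to $\langle(x-m)^2(x^2+xm+m^2)\rangle\ge m^2v$. Hence $(m^2+b)v\le1$. For $u\to\infty$ we have $m\to\infty$ and therefore $v\to0$. For $u\to-\infty$ the density concentrates at the wall, and again $v\to0$. So $v$ attains a maximum in $u$, and it suffices to prove (25) there.

At the maximum, $\mu_3=\partial_uv=0$. Since $x>0$,

$$0\le\langle x(x-m-\sqrt v)^2\rangle=2v(m-\sqrt v),$$

so that $m^2\ge v$. Furthermore, for $0<y<m$,

$$\ln\frac{\rho(m+y)}{\rho(m-y)}=-2y\,[V'(m)+my^2].$$

Suppose $V'(m)\le-m^3$. Then $\rho(m+y)>\rho(m-y)$ for $0<y<m$. The same holds for $y>m$, where $\rho(m-y)=0$. This is impossible because $m$ is the mean. Thus $V'(m)>-m^3$, and (26) gives $\rho(0)\ge3mv-m^3$.

We insert these bounds and $\mu_4\ge v^2$ into (27). If $m^2\ge5v$, then $1-bv\ge3m^2v\ge6v^2$. If $v\le m^2<5v$, then

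$$1-bv\ge v^2+6m^2v-m^4=6v^2+(m^2-v)(5v-m^2)\ge6v^2.$$

In both cases $6v^2+bv\le1$, which proves (25).

We return to the orthant. Given all other coordinates, $s_ix_i$ has the density $\rho$ with $b=b_i:=D_i-a$ and $u=s_i(h_i+\sum_jJ_{ij}x_j)$. For $D'>0$, the equation for $v_*$ shows that

$$D'v_*(D'-a)<1\iff aD'<6.$$

By continuity, $\theta:=\max_{0\le D'\le D}D'v_*(D'-a)<1$. The nonnegative matrix $\Gamma_{ij}=v_*(b_i)J_{ij}$ therefore has row sums at most $\theta$. This is a Dobrushin condition. The passage from such a condition to (24) is due to Wu [21] and Föllmer [22], and we include the short argument.

Let $E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ refer to the conditional law of $x_i$ in the orthant. Let $\delta_j(f)$ be the Lipschitz constant of $f$ in the coordinate $x_j$. Writing a covariance in terms of two independent copies, we find from (25)

$$|\operatorname{Cov}_i(f,x_i)|\le v_*(b_i)\,\delta_i(f).\tag{28}$$

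For $j\ne i$ we have $\partial_jE_if=E_i\partial_jf+J_{ij}\operatorname{Cov}_i(f,x_i)$. Hence $\delta_j(E_if)\le\delta_j(f)+\delta_i(f)\Gamma_{ij}$, while $\delta_i(E_if)=0$. For the self-adjoint operator $P=L^{-1}\sum_iE_i$ and the row vector $\delta(f)$, iteration gives componentwise

$$\delta(P^kf)\le\delta(f)Q^k,\qquad Q=1-\frac{1-\Gamma}L.\tag{29}$$

The matrix $Q$ is nonnegative, with row sums at most $q=1-(1-\theta)/L$.

The coordinates have finite second moments, so (29) implies $\operatorname{Var}_{O_{\mathbf s}}(P^kf)=O(q^{2k})$ for a fixed system and fixed $f$. The spectral measure of $P$ associated with $f-\langle f\rangle_{O_{\mathbf s}}$ is therefore supported in $[-q,q]$. It follows that

$$(1-\theta)\operatorname{Var}_{O_{\mathbf s}}f\le L\langle f(1-P)f\rangle_{O_{\mathbf s}}=\sum_i\langle\operatorname{Var}_if\rangle_{O_{\mathbf s}}.\tag{30}$$

Now use the splitting (6) with $b=-a$. Every conditional potential is the sum of the same bounded function $\delta\psi$ and a function with second derivative at least one on the half-line. The Brascamp–Lieb inequality and the Holley–Stroock perturbation bound [23] give $\operatorname{Var}_if\le e^{\operatorname{osc}\delta\psi}E_i(\partial_if)^2$. With (30), this proves the first bound in (24).

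For the second bound we sum a telescoping series,

$$\operatorname{Cov}_{O_{\mathbf s}}(x_i,x_j)=\sum_{k\ge0}\langle x_j(1-P)P^kx_i\rangle_{O_{\mathbf s}}=\frac1L\sum_{k\ge0}\langle\operatorname{Cov}_j(P^kx_i,x_j)\rangle_{O_{\mathbf s}}.$$

By (28) and (29), its modulus is at most

$$v_*(b_j)\sum_{k\ge0}(\Gamma^k)_{ij}\le\frac{v_*(-a)}{1-\theta}\,\theta^{\operatorname{dist}(i,j)}.$$

This completes the proof of (24).

### A. Critical Examples

We check that every critical pair of Sec. IV satisfies $aD<6$, using the infrared method of [17]. The matrix $K$ annihilates constant vectors, so integration by parts gives

$$0\le\Big\langle\Big(\sum_i\partial_iH\Big)^2\Big\rangle=\sum_{i,j}\langle\partial_i\partial_jH\rangle=L\,(3\langle x_0^2\rangle-a).$$

On the other hand, $\langle x_0^2\rangle=L^{-1}\sum_kS(k)$. Equations (18) and (20) imply

$$\limsup_{n\to\infty}\langle x_0^2\rangle\le\frac{W_d}D,\qquad W_d=\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d\,\epsilon(k)}=\int_0^\infty e^{-y}I_0(y/d)^d\,dy,$$

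where $I_0$ is the modified Bessel function. By Jensen's inequality $W_d$ decreases with $d$, and Watson's integral is $W_3=1.516\ldots$ [24]. Thus

$$aD\le3W_d<4.6<6.\tag{31}$$

Hence (24) holds at every critical point in every dimension $d\ge3$. Combining this with (16), *for each sufficiently large fixed $t$ and all large even $n$, the least number of patches with relaxation times at most $t$ on the critical torus lies between $\exp(cLt^{-\gamma})$ and $2^L$.*

For global coupling, integration by parts and the Cauchy–Schwarz inequality for the density $\propto e^{-\psi}$ give

$$1=\langle x\psi'\rangle^2\le w(0)\langle(\psi')^2\rangle=w(0)[3w(0)+b].$$

At the critical point this reads $aD\le3$, a bound known from [25]. So (24) applies there too.

It also covers the three cases simulated in [1], which have $\sigma=D=1$ and $a\le2$ in the original units. The patches of the first truncation in [1] are unions of orthants that differ by permutations. For permutation-invariant observables they have the same relaxation time as a single orthant. For this truncation and these observables, (24) thus establishes that the relaxation times stay bounded at the critical point.

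### B. Counterexamples

The condition on $aD$ cannot be weakened in (24), and the sign patches can fail even without fields. For global coupling, $J_{ij}=D/L$, we prove the following.

*(i) For every $\omega>6$ there are $a,D>0$ with $aD=\omega$, and a uniform field $h$, such that the positive orthant has $\tau\ge e^{cL}$ for all large $L$.*

*(ii) If $h=0$ and $a=D\ge4\sigma$ in the original units, an orthant with $L/2$ negative coordinates has $\tau\ge e^{cL}$ for all large even $L$.*

In both cases the conditioned measure is a product of half-line measures with $b=D-a$ and $u=0$, reweighted by $e^{L(DR^2/2+hR)}$. Let $\mathcal I$ be the Cramér rate function of $R$ under the product measure. By Varadhan's lemma [26], $R$ satisfies a large deviation principle whose rate function is, up to a constant,

$$\Psi(r)=\mathcal I(r)-Dr^2/2-hr.$$

The moment condition of the lemma holds because $LR^2\le\sum_ix_i^2$.

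Suppose $\Psi$ has two global minimizers $r_1<r_2$ and is larger between them. Let $g$ be a smooth step from $0$ to $1$ inside a compact subinterval of $(r_1,r_2)$. Then $g(R)$ has variance at least $e^{-o(L)}$, whereas its mean squared gradient is exponentially small. Hence $\tau\ge e^{cL}$. It remains to find such minimizers.

For (i), put $b=-3\lambda^2/2$ and $x=\lambda y$. The half-line potential becomes

$$V=\lambda^4\Big[\tfrac14y(y-1)^2(y+2)-\eta y\Big],\qquad\eta=\frac u{\lambda^3}+\frac12.$$

Let $\lambda\to\infty$. For fixed $\eta<0$ the variable $y$ concentrates at $0$, and for fixed $\eta>0$ it concentrates above $1$. The mean increases with $\eta$, so the value of $\eta$ for which $\langle y\rangle=1/2$ tends to zero. For this value $y$ concentrates on $\{0,1\}$ with uniformly negligible tails, and the two weights tend to $1/2$. Thus

$$v(b,u)\sim\lambda^2/4=|b|/6.$$

Take $a=\omega/D$ and $D$ small, so that $D|b|=\omega-D^2$. Then $Dv(b,u)>1$ for some $u$. At the corresponding mean, $\mathcal I''=1/v(b,u)<D$, so $\mathcal I(r)-Dr^2/2$ is not convex. This function diverges at $r=0$ and grows faster than linearly at infinity. Its convex envelope therefore has a straight segment that touches it at both ends and lies below it in between. Choosing $h$ as the slope of this segment proves (i).

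For (ii), pairing positive with negative coordinates shows that $\mathcal I$ is even, with $\mathcal I''(0)=1/v(0,0)$. In terms of Euler's gamma function,

$$v(0,0)=\frac{2\,\Gamma(3/4)}{\Gamma(1/4)}-\frac{2\pi}{\Gamma(1/4)^2}=0.1979\ldots$$

In reduced units the assumption is $D\ge4\sqrt2$, so $Dv(0,0)>1$ and $\Psi''(0)<0$. The two global minimizers of the even function $\Psi$ that are closest to zero have the required property. This proves (ii).

The slow observable depends only on $R$. It is therefore equally slow on the patch of [1] that consists of all configurations with $L/2$ negative coordinates.

## VI. Conclusion

We have determined how many patches give a bounded relaxation time at the critical point of coupled double-well particles. For global coupling the number can be lowered from order $L$, as used in [1], to order $L^{1/3}$, and no further. Slabs in the center of mass attain the optimal order of the relaxation time for large $L$ and all $3\le N\le e^L$.

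On periodic lattices of even side with $d\ge3$, every partition with bounded average relaxation time has exponentially many patches. The partition by signs matches this exponential order. It works on every attractively coupled network with $aD<3\sigma^2$, and this threshold is optimal when fields are allowed.

The upper bounds do not include the cost of estimating the weights of the patches or the error of a time discretization. They are therefore not bounds on the total cost of a simulation. We have not shown that the exponents $\gamma$ in (16) are optimal, and the critical lattice in two dimensions remains open.

## Appendix: The Center of Mass on the Critical Torus

We derive (20). Let $Z(h)$ be the partition function of the torus in a uniform field $h\in[0,1]$. The identity $\langle\mathbf x\cdot\nabla H\rangle_h=L$ and $K\ge0$ give

$$\langle x_0^4\rangle_h\le1+a\langle x_0^2\rangle_h+h\langle x_0\rangle_h.$$

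Hence $\langle x_0^4\rangle_h\le C$ uniformly in $n$ and $h$.

Let $Y$ be the sum of $\beta x_ix_j$ over the $dn^{d-1}$ bonds that close the box into a torus. Removing $Y$ from the exponent gives the partition function $Z^0(h)$ with free boundary conditions. Jensen's inequality, together with the first Griffiths inequality in the last step, yields

$$\ln\frac{Z(h)}{Z^0(h)}\le\langle Y\rangle_h\le Cn^{d-1},\qquad\ln\frac{Z(0)}{Z^0(0)}\ge\langle Y\rangle^0_0\ge0.$$

Let $m_\infty(h)$ be the infinite-volume magnetization in the field $h$. By Griffiths' inequalities it bounds each local magnetization in the box at fields up to $h$. Integration over the field gives $\ln[Z^0(h)/Z^0(0)]\le Lh\,m_\infty(h)$. Using Jensen's inequality and the symmetry of $R$ at zero field, we obtain

$$hL\langle|R|\rangle\le\ln\frac{2Z(h)}{Z(0)}\le\ln2+Lh\,m_\infty(h)+Cn^{d-1}.$$

Thus $\limsup_n\langle|R|\rangle\le m_\infty(h)$ for every $h\in(0,1]$. At the critical point $m_\infty(h)\to0$ as $h\downarrow0$ [20], so $\langle|R|\rangle\to0$. Since $\langle R^4\rangle\le\langle x_0^4\rangle\le C$, Hölder's inequality gives $\langle R^2\rangle\le\langle|R|\rangle^{2/3}\langle R^4\rangle^{1/3}\to0$.
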